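\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bl}[1]{[\![#1]\!]}

\begin{document}

\title{\Large\bfseries The Exact Minimax Risk of Tracking\\ a Predictable Drifting Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, including the constant, the smallest mean squared error with which a time-varying parameter of a regular time series model can be tracked when the parameter may depend on past observations. If its increments have mean square at most $(L/n)^2$, the minimax risk over all procedures is asymptotically $(2Lv/n)^{2/3}$, where $v$ is the largest trace of the inverse Fisher information. Stochastic approximation with a constant step and a score based gain attains this risk. We also find the exact constant for Sobolev smoothness of every integer order $m$. It is the value of a convex program in $m\times m$ matrices and is attained by a recursion of order $m$. A single online procedure attains these constants without knowing the smoothness or the size of the drift. The least favourable parameter runs away from the tracker. For Gaussian observations we obtain the minimax risk exactly at every finite time. The results cover observation driven models and autoregressions of any order.
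\end{abstract}

{\bf Keywords:} asymptotic efficiency; exact minimax constant; online tracking; predictable drifting parameter; score driven filter; sharp adaptation; stochastic approximation.

\tableofcontents

\section{Introduction}

For a constant parameter of a regular model, statistical theory says how well one can do and how to do it: the best quadratic risk is the trace of the inverse Fisher information divided by the sample size, and Fisher scoring attains it. When the parameter moves, the standard tool is a recursive algorithm that gradually forgets old data. It is natural to ask for the corresponding efficiency bound, and whether such an algorithm reaches it.

Let $X_0,X_1,\ldots$ be a time series, put $\bm X_k=(X_0,\ldots,X_k)$, and suppose that the conditional law of $X_k$ given the past is indexed by $\theta_k\in\Theta\subset\RR^d$. Belitser and Serra \cite{BS} proposed to let the parameter be \emph{predictable}, that is, an unknown function $\theta_k=\theta_k(\bm X_{k-1})$ of the past which is restricted only through moments of its increments. Conditional means, volatilities and intensities are of this kind. They bounded the error of the recursion
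\begin{equation}\label{eq:SA}
\hat\theta_{k+1}=\hat\theta_k+\gamma_kG_k(\hat\theta_k,\bm X_k)
\end{equation}
for gains $G_k$ that point towards $\theta_k$ on average. For increments of size $1/n$ their bound is $n^{-1/3}$ times a logarithmic factor. They gave no lower bound, and a suitable gain has to be found model by model. So it remained open which gain and which step are best, and how much is lost by using a recursion at all.

The literature on tracking is large; see \cite{BMP} for the classical theory. One line of work concerns rates. These are known for smooth regression functions \cite{KL}, for time-varying autoregressions \cite{MPR,GRS} and for stochastic optimization \cite{CDH}. Recent error bounds for score driven filters \cite{CKL} are in \cite{DLOD}, and \cite{Kho} shows that constant step recursions are minimax up to a constant factor in a Gaussian model with deterministic drift. A second line optimizes constants, but within a given family of filters or for a given stochastic model of the drift \cite{BMP,GL,LP,NF}. Exact minimax constants go back to Pinsker \cite{Pin}; his theory concerns a deterministic signal estimated from the whole sample. We know of no exact minimax constant, over all procedures, for online tracking in a general time series model.

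We show that the predictable formulation admits such a constant. Let $v$ be the maximum over $\Theta$ of the trace of the inverse Fisher information. For parameters with $\EE\|\theta_{k+1}-\theta_k\|^2\le L^2/n^2$ we prove that, at every time $k$ after a burn-in period,
\begin{equation}\label{eq:intro1}
\inf_{T_k}\sup_\theta\EE\|T_k-\theta_k\|^2=(1+o(1))\Big(\frac{2Lv}{n}\Big)^{2/3}.
\end{equation}
The infimum is over all functions of the data, and it is attained by a recursion of the form \eqref{eq:SA} whose gain is given by one construction for all models. More generally, if the $m$th differences of the parameter have average mean square at most $L^2n^{-2m}$, the minimax average risk is
\begin{equation}\label{eq:intro2}
(1+o(1))\,\kappa_mL^{2/(2m+1)}(v/n)^{2m/(2m+1)},\qquad \kappa_1=2^{2/3},\quad \kappa_2=(64/3)^{1/5},
\end{equation}
where $\kappa_m$ is given for every $m$ by the convex program \eqref{eq:kappa}. The constant can be attained without knowledge of $m$ and $L$.

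Predictability is what makes the problem solvable. A predictable parameter can compute the best current estimate of itself and move away from it. Its steps are then small, being proportional to the estimation error. Yet for fixed data its position depends on its starting point in an exponentially expanding way. This expansion destroys information exactly as fast as new observations supply it, and the van Trees inequality turns the balance into a sharp lower bound.

Several ingredients have precedents. Worst case inputs that feed on the estimation error occur in linear pursuit games \cite{BH} and in robust Kalman filtering \cite{LN}. The steady state linear problem behind Lemma~\ref{lem:saddle}, with white noise and a disturbance of bounded power that depends causally on it, is a mixed $H_2/H_\infty$ problem in the sense of \cite{DZGB}, where linear systems are designed against such inputs. Amplifying the receiver's error is the idea of the feedback code of \cite{SK}. Our recursion of order $m$ has the form used in \cite{KL,GL}, our gain rests on Le Cam's one step estimator, and aggregation of trackers was used for rate adaptation in \cite{GRS}. What is new is the efficiency bound \eqref{eq:intro1}--\eqref{eq:intro2} against all procedures in nonlinear and dependent models, and its attainment.

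Section~\ref{sec:prelim} describes the model, the constants and the algorithm. Section~\ref{sec:main} contains the upper and lower bounds with their proofs. Section~\ref{sec:gains} treats the plain scoring gain and the data driven choice of the step. Applications are collected in Section~\ref{sec:appl}, and the lemmas are proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Vectors are columns, matrices are bold, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\succeq$ is the positive semidefinite order. We write $\Delta\theta_k=\theta_{k+1}-\theta_k$ and, for a random sequence $Z$,
\[
\av{Z}^2=\frac1n\sum_{k=0}^{n-1}\EE\|Z_k\|^2 .
\]
The letters $C$ and $c_0$ denote positive constants which may change from line to line, and limits are taken as $n\to\infty$. A matrix $\bm F$ is \emph{stable} if its eigenvalues have negative real parts. In that case $\|(\bm I+\gamma\bm F)^l\|\le Ce^{-c_0\gamma l}$ for all $l\ge0$ and all small $\gamma>0$.

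Let $\Theta\subset\RR^d$ be a nonempty compact set equal to the closure of its interior, and let $\cF_k=\sigma(\bm X_k)$. A \emph{drift} is a sequence $\theta=(\theta_k)_{k\ge0}$ of measurable $\Theta$-valued functions $\theta_k=\theta_k(\bm X_{k-1})$, with $\theta_0$ constant. It determines the law of the data through
\[
X_k\,|\,\cF_{k-1}\sim p_k(\,\cdot\,|\bm X_{k-1};\theta_k),
\]
where the $p_k$ are known densities with respect to a $\sigma$-finite measure. A \emph{tracker} is any sequence of measurable functions $T_k=T_k(\bm X_k)$.

Fix $\delta_0>0$, as small as we like. A drift is \emph{slow} if $\|\Delta\theta_k\|\le\delta_0$ for all $k$ and all data. A family of random variables is \emph{tame} if, for each $q\ge1$, its absolute moments of order $q$ are bounded uniformly over the family and over all slow drifts. Write $s_k(\vartheta)=\nabla_\vartheta\log p_k(X_k|\bm X_{k-1};\vartheta)$ and $\omega_{k,l}=\max_{k\le j<k+l}\|\theta_j-\theta_k\|$. We assume the following throughout.
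\begin{itemize}
\item[(B1)] The densities are positive and three times continuously differentiable in $\vartheta$ on an open set $U\supset\Theta$. The variables $W_k=1+\sup_U(\|s_k\|+\|\nabla s_k\|+\|\nabla^2s_k\|)$ are tame. For every past and every $\vartheta\in\Theta$ we have $\int s_kp_k=0$ and $\int(s_ks_k^T+\nabla s_k)p_k=0$.
\item[(B2)] There are a Lipschitz function $\bm J$ on $\Theta$ with positive definite values, statistics $\psi_k=\psi_k(\bm X_k)$ of a fixed dimension, and a continuous map $\mu$ with $\|\mu(\vartheta)-\mu(\vartheta')\|\ge c_0\|\vartheta-\vartheta'\|$ on $\Theta$, such that the variables $V_{k,l}$, $k\ge0$, $l\ge1$, defined by
\[
\Big\|\frac1l\sum_{j=k}^{k+l-1}\nabla s_j(\theta_j)+\bm J(\theta_k)\Big\|
+\Big\|\frac1l\sum_{j=k}^{k+l-1}\psi_j-\mu(\theta_k)\Big\|=V_{k,l}\,(l^{-1/2}+\omega_{k,l})
\]
are tame.
\end{itemize}
Put $v=\max_{\vartheta\in\Theta}\tr\bm J(\vartheta)^{-1}$.

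\begin{remark}
Condition (B2) says that $\bm J$ is the long run Fisher information and that finitely many moments identify the parameter. The information in a single observation may be singular, and the likelihood need not be concave. The conditions concern slow drifts only, but the drifts in our theorems need not be slow.
\end{remark}

For an integer $m\ge1$ and $L>0$ we consider the nested classes
\begin{align*}
\cS_n(m,L)&=\{\theta:\ \av{\Delta^m\theta}\le Ln^{-m}\},\\
\cL_n(m,L)&=\{\theta:\ \EE\|\Delta^m\theta_k\|^2\le L^2n^{-2m}\text{ for all }k<n\},\\
\cL_n^*(m,L)&=\{\theta\in\cL_n(m,L):\ \|\Delta\theta_k\|\le n^{-1}\log n\text{ for all $k$ and all data}\}.
\end{align*}
The class $\cL_n(1,L)$ is the Lipschitz setup of \cite[Section 5.3]{BS} with $\beta=1$ and $p=2$, and $\cS_n(m,L)$ is a Sobolev ball. With the burn-in time $k_n=\lceil n/\log n\rceil$, the average risk of a tracker is
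\[
R_n(T,\theta)=\frac1n\sum_{k=k_n}^{n-1}\EE\|T_k-\theta_k\|^2 .
\]

Next we define the constants. Let $\bm A$ be the $m\times m$ matrix with ones just above the diagonal and zeros elsewhere. Let $c$ be the first and $b$ the last coordinate vector of $\RR^m$. Put
\begin{equation}\label{eq:kappa}
\kappa_m=\max\big\{c^T\bm Pc:\ \bm P\succeq yy^T,\ \ \bm A\bm P+\bm P\bm A^T+by^T+yb^T\succeq\bm Pcc^T\bm P\big\},
\end{equation}
where $\bm P$ runs over symmetric matrices and $y$ over $\RR^m$. The two parts of the next lemma will give the optimal strategies of the tracker and of the parameter.

\begin{lemma}\label{lem:saddle}
The maximum in \eqref{eq:kappa} is attained and positive. Fix a maximizer and put $K=\bm Pc$ and $\bm F=\bm A-Kc^T$.
\begin{itemize}
\item[(i)] The matrix $\bm F$ is stable. There are a positive definite $\bm Q$ and $\lambda>0$ such that $\lambda+K^T\bm QK=\kappa_m$ and
\begin{equation}\label{eq:diss}
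2e^T\bm Q(\bm Fe+bu)\le\lambda u^2-(c^Te)^2,\qquad e\in\RR^m,\ u\in\RR .
\end{equation}
\item[(ii)] There are $r\le m$, $a\in\RR^m$, an $m\times r$ matrix $\bm D$ and a stable $r\times r$ matrix $\bm H$ such that, with $f=\bm D^Tc$,
\begin{gather*}
(\bm A+ba^T)\bm D=-\bm D\bm H^T,\qquad(\bm F+ba^T)\bm D=\bm D\bm H,\qquad K=\bm Df,\\
\bm H+\bm H^T=-ff^T,\qquad\|f\|^2=\kappa_m,\qquad\|\bm D^Ta\|=1 .
\end{gather*}
\end{itemize}
For $m=1$ we have $K=\kappa_1=2^{2/3}$. For $m=2$ we have $\kappa_2=(64/3)^{1/5}$ and $K=(\kappa_2,\kappa_2^2/2)^T$.
\end{lemma}

The optimal step and the optimal risk will be
\[
\gamma_n^*=\Big(\frac{L^2}{vn^{2m}}\Big)^{1/(2m+1)},\qquad
R_n^*=R_n^*(m,L)=\kappa_mv\gamma_n^*=\kappa_mL^{2/(2m+1)}\Big(\frac vn\Big)^{2m/(2m+1)} .
\]

We now describe the algorithm. Let $B=\lfloor\sqrt n\rfloor$ and split $\{0,\ldots,n-1\}$ into consecutive blocks $\cB_0,\ldots,\cB_{N-1}$ of length $B$ or $B+1$. Let $n_i$ be the first point of $\cB_i$. Take any $\tilde\theta_0\in\Theta$. For $i\ge1$ let the \emph{pilot} $\tilde\theta_i$ be a measurable minimizer over $\Theta$ of the distance from $\mu(\vartheta)$ to the average of $\psi_k$ over $\cB_{i-1}$. Define
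\[
Y_k=\tilde\theta_i+\bm J(\tilde\theta_i)^{-1}s_k(\tilde\theta_i),\qquad k\in\cB_i .
\]
The state of the algorithm is an $m\times d$ matrix, started at $\hat{\bm x}_0=0$ and updated by
\begin{equation}\label{eq:alg}
\hat{\bm x}_{k+1}=\hat{\bm x}_k+\gamma\big(\bm A\hat{\bm x}_k+K(Y_k-\hat\theta_k)^T\big),\qquad\hat\theta_k=\hat{\bm x}_k^Tc .
\end{equation}
We report $\Pi\hat\theta_k$, where $\Pi$ is the projection on the convex hull of $\Theta$. For $m=1$ this is \eqref{eq:SA} with the constant step $\kappa_1\gamma$ and the gain $G_k(\vartheta,\bm X_k)=Y_k-\vartheta$.

\section{Main results}\label{sec:main}

Two lemmas reduce the model to a signal observed in martingale noise. Put
\[
\zeta_j=\bm J(\theta_j)^{-1}s_j(\theta_j),\qquad
\eta_j(\vartheta)=\vartheta+\bm J(\vartheta)^{-1}s_j(\vartheta)-\theta_j-\zeta_j .
\]

\begin{lemma}\label{lem:lin}
For slow drifts there are tame $\cF_{k+l-1}$-measurable variables $V'_{k,l}$ such that, simultaneously for all $\vartheta\in\Theta$,
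\[
\Big\|\sum_{j=k}^{k+l-1}\eta_j(\vartheta)\Big\|\le V'_{k,l}\big(l\|\vartheta-\theta_k\|^2+l^{1/2}\|\vartheta-\theta_k\|+l\omega_{k,l}\big).
\]
Moreover, the averages over $k\le j<k+l$ of $\EE[s_j(\theta_j)s_j(\theta_j)^T]$ and of $\EE\|\zeta_j\|^2$ differ from $\EE\bm J(\theta_k)$ and $\EE\tr\bm J(\theta_k)^{-1}$, respectively, by at most $C(l^{-1/2}+\|\omega_{k,l}\|_{L_2})$.
\end{lemma}

Let $\bar\omega_i$ be the sum of $\|\Delta\theta_k\|$ over $k\in\cB_{i-1}\cup\cB_i$, where $\cB_{-1}=\varnothing$.

\begin{lemma}\label{lem:red}
Fix $m$, $L$ and $\epsilon>0$. For large $n$ and every $\theta\in\cS_n(m,L)$ there are martingale differences $\xi_k$ and an event $\Omega$ with $\PP(\Omega^c)\le C/n$ for which the following holds, uniformly in $\theta$.
\begin{itemize}
\item[(a)] $N^{-1}\sum_i\EE\bar\omega_i^2\le C/n$. If $\theta\in\cL_n(1,L)$, then $\EE\bar\omega_i^2\le C/n$ for each $i$.
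\item[(b)] The $\xi_k$ have bounded moments of every order. The average of $\EE\|\xi_k\|^2$ over each block is at most $v+o(1)$, uniformly over the blocks.
\item[(c)] On $\Omega$ we have $\|Y_k\|+\|\xi_k\|\le n^\epsilon$ for $k<n$ and, for $i\ge1$,
\[
\|\tilde\theta_i-\theta_{n_i}\|\le n^\epsilon(n^{-1/4}+\bar\omega_i),\qquad
\max_{k\in\cB_i}\Big\|\sum_{j=n_i}^k(Y_j-\theta_j-\xi_j)\Big\|\le n^\epsilon(1+B\bar\omega_i).
\]
\end{itemize}
\end{lemma}

The first theorem bounds the risk of the algorithm.

\begin{theorem}\label{th:upper}
Let $\hat\theta$ be given by \eqref{eq:alg} with a step $\gamma$ such that $\gamma/\gamma_n^*\to1$. Then
\[
\sup_{\theta\in\cS_n(m,L)}R_n(\Pi\hat\theta,\theta)\le(1+o(1))R_n^*(m,L).
\]
For $m=1$ we also have
\[
\sup_{\theta\in\cL_n(1,L)}\ \max_{k_n\le k<n}\EE\|\Pi\hat\theta_k-\theta_k\|^2\le(1+o(1))(2Lv/n)^{2/3}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:red} with $\epsilon<1/(4m+2)$, so that $n^{2\epsilon-1}=o(\gamma)$. Note that $\gamma B\to0$.

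For $k\ge m-1$ let $\bm x_k$ be the $m\times d$ matrix with rows $\gamma^{-j}(\Delta^j\theta_{k-m+1})^T$, $j=0,\ldots,m-1$, and let $u_k=\gamma^{-m}\Delta^m\theta_{k-m+1}$. Put $u_k=0$ for smaller $k$. Then $u_k$ is $\cF_k$-measurable, $\bm x_k^Tc=\theta_{k-m+1}$, and
\[
\bm x_{k+1}=\bm x_k+\gamma(\bm A\bm x_k+bu_k^T),\qquad\av u^2\le(1+o(1))v\gamma .
\]
Put $\bm e_k=0$ for $k\le m-1$, and for $k\ge m-1$ let
\begin{equation}\label{eq:e}
\bm e_{k+1}=\bm e_k+\gamma(\bm F\bm e_k+bu_k^T-K\xi_k^T).
\end{equation}
The matrix $\bm e_k$ is $\cF_{k-1}$-measurable.

We first compare the true error with $\bm e_k$. The difference $\bm x_k-\hat{\bm x}_k$ obeys \eqref{eq:e} with another initial value and with $\xi_k$ replaced by $\xi_k+\eta'_k$, where $\eta'_k=Y_k-\theta_{k-m+1}-\xi_k$. On $\Omega$, the partial sums of $\eta'$ within $\cB_j$, $j\ge1$, are at most $Cn^\epsilon(1+B\bar\omega_j)$ in norm. The weight of $\eta'_l$ in $\bm x_k-\hat{\bm x}_k$ is $-\gamma(\bm I+\gamma\bm F)^{k-1-l}K$. For $k\in\cB_i$, both the maximum and the total variation of this weight over $l\in\cB_j$, $l<k$, are at most $C\gamma e^{-c_0\gamma B(i-j)}$. For $k\ge k_n/2$, the initial value and the block $\cB_0$ contribute on $\Omega$ at most a power of $n$ times $e^{-c_0\gamma k_n}$, which is $o(1/n)$. Summation by parts in each block therefore gives, on $\Omega$ and for $k\in\cB_i$ with $k\ge k_n/2$,
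\begin{equation}\label{eq:Xi}
\|\theta_k-\hat\theta_k-\bm e_k^Tc\|\le\Xi_i:=Cn^\epsilon\Big(n^{-1/2}+\bar\omega_i+\gamma B\sum_{j=1}^ie^{-c_0\gamma B(i-j)}\bar\omega_j\Big).
\end{equation}
By Lemma~\ref{lem:red}(a) and Young's inequality for convolutions, $N^{-1}\sum_i\EE\Xi_i^2\le Cn^{2\epsilon-1}=o(\gamma)$. For $\theta\in\cL_n(1,L)$ the same bound holds for each $\EE\Xi_i^2$. The projection $\Pi$ does not increase the error and makes it bounded, so $\Omega^c$ contributes $O(1/n)=o(\gamma)$ to the risk. It remains to bound $\bm e_k^Tc$.

Young's inequality for the terms with $u$, and orthogonality of the $\xi_k$, give
\begin{equation}\label{eq:apriori}
\av{\bm e}\le C(\av u+\sqrt\gamma)\le C\sqrt\gamma .
\end{equation}
Let $\Phi_k=\EE\tr(\bm e_k^T\bm Q\bm e_k)$. Apply \eqref{eq:diss} to each column of $\bm e_k$ and use $\EE[\xi_k|\cF_{k-1}]=0$ to get
\[
\Phi_{k+1}-\Phi_k\le\gamma\big(\lambda\EE\|u_k\|^2-\EE\|\bm e_k^Tc\|^2\big)+\gamma^2\EE\big\|\bm Q^{1/2}(\bm F\bm e_k+bu_k^T-K\xi_k^T)\big\|^2 .
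\]
Sum over $m-1\le k<n$ and divide by $n\gamma$. Since $\Phi_{m-1}=0\le\Phi_n$, we obtain from \eqref{eq:apriori} and Lemma~\ref{lem:red}(b) that
\begin{equation}\label{eq:main}
\av{\bm e^Tc}^2\le\lambda\av u^2+\gamma\big((K^T\bm QK)^{1/2}\av\xi+C\sqrt\gamma\big)^2
\le(\lambda+K^T\bm QK+o(1))v\gamma .
\end{equation}
The right side is $(1+o(1))R_n^*$, which proves the first assertion.

Now let $m=1$ and $\theta\in\cL_n(1,L)$. Put $h=\kappa_1\gamma$, so that $h^3\sim4L^2/(vn^2)$. Then \eqref{eq:e} reads $\bm e_{k+1}=(1-h)\bm e_k-h\xi_k^T+\Delta\theta_k^T$. Let $E_k=\EE\|\bm e_k\|^2$ and $v_k=\EE\|\xi_k\|^2$. Minkowski's inequality and orthogonality show that $E_k=O(h)$. Hence
\begin{align}
E_{k+1}&\le(1+h/2)\big((1-h)^2E_k+h^2v_k\big)+(1+2/h)L^2/n^2\notag\\
&\le(1-3h/2)E_k+h^2\big(v_k+v/2+o(1)\big).\label{eq:scalar}
\end{align}
Iterate this inequality. The weights $(1-3h/2)^l$ change by a factor $1+o(1)$ over a block, and an incomplete block contributes $O(h^2B)=o(h)$. By Lemma~\ref{lem:red}(b), $E_k\le(1+o(1))hv$, and $hv\sim(2Lv/n)^{2/3}$.
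\end{proof}

The second theorem shows that no procedure does better, even on the smallest of our three classes.

\begin{theorem}\label{th:lower}
For every $m\ge1$ and $L>0$,
\begin{gather*}
\inf_T\sup_{\theta\in\cL_n^*(m,L)}R_n(T,\theta)\ge(1-o(1))R_n^*(m,L),\\
\min_{k_n\le k<n}\ \inf_{T_k}\sup_{\theta\in\cL_n^*(m,L)}\EE\|T_k-\theta_k\|^2\ge(1-o(1))R_n^*(m,L).
\end{gather*}
Together with Theorem~\ref{th:upper}, this proves \eqref{eq:intro1} on $\cL_n(1,L)$, and \eqref{eq:intro2} on each of $\cS_n(m,L)$, $\cL_n(m,L)$ and $\cL_n^*(m,L)$.
\end{theorem}

We use the van Trees inequality in the following form; see \cite{GiL}. Let a vector $z$ have a smooth compactly supported prior density with finite information matrix $\mathcal I_0$. Let the data have a positive density which is continuously differentiable in $z$, with centred score, and let $\mathcal I_1$ be the prior mean of their Fisher information, assumed finite. Then the Bayes quadratic risk of any bounded estimator of $\bm Mz$, for a fixed matrix $\bm M$, is at least $\tr\bm M(\mathcal I_0+\mathcal I_1)^{-1}\bm M^T$.

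\begin{proof}
We may assume that trackers take values in the convex hull of $\Theta$. Fix $\epsilon\in(0,1)$ and an interior point $\theta^*$ of $\Theta$ for which $\bm J_*=\bm J(\theta^*)$ satisfies $v_*:=\tr\bm J_*^{-1}\ge(1-\epsilon)v$. Put $\gamma=(1-\epsilon)\gamma_n^*$. The constraint defining $\cL_n(m,L)$ then follows from
\begin{equation}\label{eq:budget}
\EE\|\gamma^{-m}\Delta^m\theta_k\|^2\le(1+2\epsilon)v\gamma\quad\text{for all }k .
\end{equation}
We shall choose first a small $\alpha\in(0,1)$, then a large $S\ge1$, and then let $n\to\infty$. Constants $C_S$ and the symbols $O$ and $o$ may depend on $S$, but constants $C$ do not.

\emph{Step 1: an episode of evasion.} Take a time $k_0\ge2/\gamma$, put $t_k=\gamma(k-k_0)$, and let $\bm z$ be an $r\times d$ matrix with $\|\bm z\|\le\alpha$. In this proof $\hat{\bm x}_k$, $k\ge k_0$, denotes the recursion \eqref{eq:alg} started at $\hat{\bm x}_{k_0}=0$ and fed with $Y_k^*=\bm J_*^{-1}s_k(\theta^*)$ in place of $Y_k$. It is a function of the data which does not involve $\bm z$. Let $\Pi_n$ be the projection on the centred ball of radius $(\gamma\log n)^{1/2}$ in $\RR^d$. Define $\bm x_k$, forwards and backwards in time, by
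\begin{gather*}
\bm x_{k_0}=\sqrt\gamma\,\bm D\bm z,\qquad\bm x_{k+1}=\bm x_k+\gamma(\bm A\bm x_k+bu_k^T),\\
u_k=\bm x_k^Ta-\Pi_n(\hat{\bm x}_k^Ta)\ \text{ if }0\le t_k\le S,\qquad u_k=0\ \text{ otherwise}.
\end{gather*}
Let $\chi$ be a smooth function which equals $1$ on $[0,S+1]$ and vanishes outside $(-1,S+1+\epsilon S)$. Choose it so that, for $j\le m$, $|\chi^{(j)}|\le C$ on $[-1,0]$ and $|\chi^{(j)}|\le C(\epsilon S)^{-j}$ on $[0,\infty)$. During the \emph{episode} $-2\le t_k<S+2+\epsilon S$ put
\[
\theta_k=\theta^*+\chi(t_k)\,\bm x_k^Tc .
\]
We consider drifts made of one or several disjoint episodes, each with its own $k_0$ and $\bm z$, and equal to $\theta^*$ at all other times. They are predictable. The estimates below refer to one episode and are uniform over all these drifts.

Because of the projection, $\|\bm x_k\|+\|u_k\|\le C_S(\gamma\log n)^{1/2}$ throughout the episode, for all data. Thus
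\begin{equation}\label{eq:sure}
\|\theta_k-\theta^*\|\le C_S(\gamma\log n)^{1/2},\qquad\|\Delta\theta_k\|\le C_S\gamma^{3/2}(\log n)^{1/2}.
\end{equation}
As $\gamma=O(n^{-2/3})$, for large $n$ the drift takes values in $\Theta$, is slow, and satisfies $\|\Delta\theta_k\|\le n^{-1}\log n$. By Lemma~\ref{lem:lin}, the averages of $\EE[s_j(\theta_j)s_j(\theta_j)^T]$ and $\EE\|\zeta_j\|^2$ over any $B$ consecutive times are $\bm J_*+o(1)$ and $v_*+o(1)$. Since $\gamma B\to0$, these expectations may be replaced by $\bm J_*$ and $v_*$ in the Riemann sums below.

\emph{Step 2: the drift satisfies \eqref{eq:budget}.} Consider first the times with $0\le t_k\le S$; all maxima are over this range. Here $Y_k^*=\bm x_k^Tc+\zeta_k+\eta_k(\theta^*)$. Split the range into pieces of length at most $B$, and use Lemma~\ref{lem:lin} and \eqref{eq:sure}. This gives
\[
\Gamma:=\gamma\max_k\Big\|\sum_{j=k_0}^k\eta_j(\theta^*)\Big\|
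\le C_SV^*\sqrt\gamma\,\big(\sqrt\gamma+B^{-1/2}+\gamma B\big)\log n,
\]
where $V^*$ is the maximum of $O(n)$ tame variables. The bracket is $O(n^{-1/6})$, and $\|V^*\|_{L_4}$ grows more slowly than any power of $n$. Hence $\|\Gamma\|_{L_4}=o(\sqrt\gamma)$.

Define the comparison process
\[
\bm w_{k_0}=\sqrt\gamma\,\bm z,\qquad\bm w_{k+1}=(\bm I+\gamma\bm H)\bm w_k-\gamma f\zeta_k^T,\qquad u_k^\circ=\bm w_k^T\bm D^Ta .
\]
By summation by parts and Burkholder's maximal inequality, $\max_k\|\bm w_k\|$ is $O(\sqrt\gamma)$ in $L_4$. Let $\sigma$ be the first time in the range at which $\Pi_n$ changes its argument, with $\sigma=\infty$ if there is none. For $k<\sigma$ the difference $\bm e_k=\bm x_k-\hat{\bm x}_k$ satisfies $u_k=\bm e_k^Ta$ and
\[
\bm e_{k+1}=\big(\bm I+\gamma(\bm F+ba^T)\big)\bm e_k-\gamma K\big(\zeta_k+\eta_k(\theta^*)\big)^T .
\]
By Lemma~\ref{lem:saddle}(ii), $\bm D\bm w_k$ has the same initial value and obeys the same recursion without $\eta_k$. Summation by parts gives $\|\bm e_k-\bm D\bm w_k\|\le C_S\Gamma$ for $k\le\sigma$. Therefore the maximum over $k\le\sigma$ of $\|\bm e_k\|$ is $O(\sqrt\gamma)$ in $L_4$. The same follows for $\|\bm x_k\|$ from its recursion, and then for $\|\hat{\bm x}_k\|$. Markov's inequality yields $\PP(\sigma<\infty)=O(\log^{-2}n)$. On this event we use the sure bound for $u_k$ and the $L_4$ bound for $u_k^\circ$. We conclude that
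\begin{equation}\label{eq:ucirc}
\max_k\|u_k-u_k^\circ\|_{L_2}=o(\sqrt\gamma).
\end{equation}

The relation $\bm H+\bm H^T=-ff^T$ implies, by differentiation,
\begin{equation}\label{eq:gram}
e^{t\bm H}e^{t\bm H^T}+\int_0^te^{s\bm H}ff^Te^{s\bm H^T}ds=\bm I,\qquad t\in\RR .
\end{equation}
Since the $\zeta_k$ are martingale differences and $\|\bm D^Ta\|=1$, it follows that
\[
\gamma^{-1}\EE\|u_k^\circ\|^2=\|\bm z^Te^{t_k\bm H^T}\bm D^Ta\|^2+v_*\int_0^{t_k}(a^T\bm De^{s\bm H}f)^2ds+o(1)\le\alpha^2+v_*+o(1).
\]
In the present range $\gamma^{-m}\Delta^m\theta_k=u_k$. So \eqref{eq:budget} holds there for large $n$, provided that $\alpha^2\le\epsilon v$.

At the other times of the episode $u_k=0$. Let $x_{k,j}=\gamma^{-j}\Delta^j(\bm x_k^Tc)$, $0\le j<m$; these are the transposed rows of $\bm x_k$. With $\chi_k=\chi(t_k)$, the discrete Leibniz rule gives
\[
\gamma^{-m}\Delta^m\theta_k=\sum_{j=0}^{m-1}\binom mj\gamma^{j-m}(\Delta^{m-j}\chi_{k+j})\,x_{k,j}.
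\]
For $t_k<0$ this has norm at most $C\alpha\sqrt\gamma$, so \eqref{eq:budget} holds if $\alpha$ is small. Fix such an $\alpha$.

For $t_k>S$, note that a partial sum $\gamma\sum_lu_l^\circ$ is a linear combination of $\sqrt\gamma\bm z$ and the $\gamma\zeta_j$. Its coefficients are bounded independently of $S$, because $\bm H$ is stable. Together with \eqref{eq:ucirc}, this shows that $\|x_{k,m-1}\|_{L_2}\le C(\gamma S)^{1/2}$ throughout the episode, for large $n$. Repeated summation gives $\|x_{k,j}\|_{L_2}\le C\sqrt\gamma S^{m-j-1/2}$. Hence $\|\gamma^{-m}\Delta^m\theta_k\|_{L_2}\le C\epsilon^{-m}(\gamma/S)^{1/2}$ for $t_k>S$, and \eqref{eq:budget} holds if $S$ is large. We have shown that all our drifts belong to $\cL_n^*(m,L)$.

\emph{Step 3: the information about $\bm z$.} Give the matrices $\bm z$ of the different episodes independent copies of one smooth prior with finite information, supported in $\{\|\bm z\|\le\alpha\}$. Consider one episode and condition on the matrices of the others. For fixed data, $\theta_k$ is affine in $\bm z$:
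\[
\theta_k=\sqrt\gamma\,\bm z^T\varphi_k+\ell_k(\bm X_{k-1}),
\]
where $\ell_k$ is bounded and does not involve $\bm z$, and $\varphi_k\in\RR^r$ is deterministic. We have $\varphi_k=0$ for $t_k\le-1$ and $\|\varphi_k\|\le C$ for $-1<t_k<0$. For $0\le t_k\le S$ the part of $\bm x_k$ that involves $\bm z$ is $\sqrt\gamma(\bm I+\gamma(\bm A+ba^T))^{k-k_0}\bm D\bm z$. By Lemma~\ref{lem:saddle}(ii),
\[
\varphi_k=(\bm I-\gamma\bm H)^{k-k_0}f=e^{-t_k\bm H}f+o(1).
\]
Stack the rows of $\bm z$ into a vector. The score of $\bm X_k$ for this vector is $\sqrt\gamma\sum_{j\le k}\varphi_j\otimes s_j(\theta_j)$, a sum of martingale differences. So the Fisher information is $\gamma\sum_{j\le k}\varphi_j\varphi_j^T\otimes\EE[s_j(\theta_j)s_j(\theta_j)^T]$. The terms with $j<k_0$ and the prior contribute a matrix bounded independently of $S$. By \eqref{eq:gram} at $t=-t_k$, the remaining terms sum to
\[
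\Big(\int_0^{t_k}e^{-s\bm H}ff^Te^{-s\bm H^T}ds\Big)\otimes\bm J_*+o(1)=\big(e^{-t_k\bm H}e^{-t_k\bm H^T}-\bm I\big)\otimes\bm J_*+o(1).
\]
Thus $\mathcal I_0+\mathcal I_1\preceq(C\bm I+e^{-t_k\bm H}e^{-t_k\bm H^T})\otimes\bm J_*$ for large $n$. Regard $T_k-\ell_k$ as an estimator of $\sqrt\gamma\bm z^T\varphi_k$. By the van Trees inequality with $\bm M=\sqrt\gamma\varphi_k^T\otimes\bm I$, the Bayes risk of $T_k$ is at least
\[
\gamma v_*\,\varphi_k^T\big(C\bm I+e^{-t_k\bm H}e^{-t_k\bm H^T}\big)^{-1}\varphi_k
=\gamma v_*\Big(f^T\big(\bm I+Ce^{t_k\bm H}e^{t_k\bm H^T}\big)^{-1}f+o(1)\Big).
\]
Now $\bm H$ is stable and $\|f\|^2=\kappa_m$. So there is $S_0$, independent of $S$, such that for large $n$ this is at least $(1-\epsilon)\kappa_mv_*\gamma\ge(1-\epsilon)^3R_n^*$ whenever $S_0\le t_k\le S$.

\emph{Step 4: conclusion.} Take $S>S_0$. For a given $k\ge k_n$ use a single episode, placed so that $t_k\in[S_0,S]$. This is possible because $\gamma k_n\to\infty$. Letting $\epsilon\to0$ gives the second assertion. For the first, fill the time axis with consecutive episodes. The proportion of $k<n$ with $k\ge k_n$ and $t_k\in[S_0,S]$ tends to $(S-S_0)/(S+4+\epsilon S)$. The supremum of $R_n$ dominates its prior mean. Let $S\to\infty$ and then $\epsilon\to0$.
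\end{proof}

\begin{remark}
Predictability has a price. If $\theta\in\cL_n(1,L)$ is deterministic, the drift and noise parts of $\bm e_k$ in the proof of Theorem~\ref{th:upper} are orthogonal. The risk of the same algorithm is then asymptotically at most $L^2/(nh)^2+hv/2\sim\frac34R_n^*$. So dependence on the past raises the minimax risk by a factor of at least $4/3$, and no prior on deterministic paths could prove Theorem~\ref{th:lower}.
\end{remark}

\begin{remark}
For $m\ge2$ the upper bound concerns the average risk; we do not claim that the lower bound is sharp at a single time. Fractional smoothness, which \cite{BS} also consider, is not treated here.
\end{remark}

\section{Choice of the gain function and of the step size}\label{sec:gains}

\subsection{The plain scoring gain}

Suppose that $p_k(x|\bm X_{k-1};\vartheta)=p(x;\vartheta)$, so that the past acts only through the parameter. The gain $G(\vartheta,X_k)=\bm J(\vartheta)^{-1}s_k(\vartheta)$ is one of those proposed in \cite[Section 4.5]{BS}, and it is the usual one in score driven filters \cite{CKL}. Let $g(\vartheta,\vartheta')$ be its mean under $p(\cdot\,;\vartheta')$. Under a monotonicity condition of the type used in \cite{BS}, the pilot is not needed on $\cL_n^*(1,L)$.

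\begin{theorem}\label{th:score}
Let $\Theta$ be convex, let $\bm J$ be the Fisher information of $p$, and suppose that $(\vartheta'-\vartheta)^Tg(\vartheta,\vartheta')\ge\lambda_1\|\vartheta'-\vartheta\|^2$ on $\Theta\times\Theta$ for some $\lambda_1>0$. Let $\hat\theta_0\in\Theta$ and
\[
\hat\theta_{k+1}=\Pi\big(\hat\theta_k+hG(\hat\theta_k,X_k)\big),\qquad h=\big(4L^2/(vn^2)\big)^{1/3}.
\]
Then $\EE\|\hat\theta_k-\theta_k\|^2\le(1+o(1))(2Lv/n)^{2/3}$, uniformly in $k_n\le k<n$ and $\theta\in\cL_n^*(1,L)$. By Theorem~\ref{th:lower}, this recursion is asymptotically minimax on that class.
\end{theorem}

\begin{proof}
Put $e_k=\hat\theta_k-\theta_k$ and $G_k=G(\hat\theta_k,X_k)$. Then $\|e_{k+1}\|\le\|e_k+hG_k\|+\|\Delta\theta_k\|$. By (B1) for constant drifts, the conditional moments of $G_k$ given $\cF_{k-1}$ are bounded. Expanding the fourth power and using monotonicity, we get
\[
\EE\|e_k+hG_k\|^4\le(1-4\lambda_1h)\EE\|e_k\|^4+C(h^2\EE\|e_k\|^2+h^4)\le(1-3\lambda_1h)\EE\|e_k\|^4+Ch^3 .
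\]
Use $(x+y)^4\le(1+\lambda_1h)x^4+Ch^{-3}y^4$ and $\|\Delta\theta_k\|\le Ch^{3/2}\log n$ to obtain
\[
\EE\|e_{k+1}\|^4\le(1-2\lambda_1h)\EE\|e_k\|^4+Ch^3\log^4n .
\]
Hence, for $k\ge k_n/2$, we have $\EE\|e_k\|^4\le Ch^2\log^4n$ and so $\EE\|e_k\|^3=o(h)$. Taylor's formula and (B1) give $\EE[G_k|\cF_{k-1}]=-e_k+O(\|e_k\|^2)$ and $\EE[\|G_k\|^2|\cF_{k-1}]\le v+C\|e_k\|$. Therefore
\[
\EE\|e_k+hG_k\|^2\le(1-2h)\EE\|e_k\|^2+h^2(v+o(1)).
\]
It follows that $E_k=\EE\|e_k\|^2$ satisfies \eqref{eq:scalar} with $v_k=v$ for $k\ge k_n/2$. Iteration completes the proof.
\end{proof}

\subsection{Unknown smoothness and unknown size of the drift}

Fix any integer $\bar m\ge1$, and put $\epsilon=1/(12\bar m+12)$ and $\varrho=n^{2\epsilon-1/4}$. Run \eqref{eq:alg} in parallel for all $m\le\bar m$ and all steps $\gamma=e^{-j/\log n}$ with integer $0\le j\le\log^2n$. Index these $M=O(\log^2n)$ recursions by $\nu$.

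Let $\mathcal D_i$ be the ball of radius $\varrho$ around $\tilde\theta_i$. Let $\bar T_i^\nu$ be the projection of $\hat\theta^\nu_{n_i}$ on $\mathcal D_i$. Let $\bar Y_i$ be the average of $Y_k$ over $\cB_i$, and $y_i$ its projection on $\mathcal D_i$. Starting with the block $\cB_{i_0}$ that contains $k_n$, let $\bar T_i$ be the average of the $\bar T_i^\nu$ with weights proportional to
\[
\exp\Big\{-\frac1{8\varrho^2}\sum_{i_0\le j<i}\|y_j-\bar T_j^\nu\|^2\Big\}.
\]
Put $T_k^*=\bar T_i$ for $k\in\cB_i$. This online procedure uses neither $m$ nor $L$ nor $v$.

\begin{theorem}\label{th:adapt}
For every $m\le\bar m$ and every $L>0$,
\[
\sup_{\theta\in\cS_n(m,L)}R_n(T^*,\theta)\le(1+o(1))R_n^*(m,L).
\]
\end{theorem}

\begin{proof}
The family contains a recursion $\nu$ of order $m$ whose step satisfies $\gamma/\gamma_n^*\to1$. We apply Lemma~\ref{lem:red} and the proof of Theorem~\ref{th:upper} to it, with the present $\epsilon$. Note that $n^{4\epsilon-1}\log M=o(\gamma)$. For sequences indexed by blocks write $\bl Z^2=N^{-1}\sum_{i\ge i_0}\EE\|Z_i\|^2$. Put $\bar\theta_i=\theta_{n_i}$, let $\bar\xi_i$ be the average of $\xi_k$ over $\cB_i$, and define $q_i=y_i-\bar\theta_i-\bar\xi_i$.

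We first bound $q$. On $\Omega$, Lemma~\ref{lem:red}(c) gives $\|\bar Y_i-\bar\theta_i-\bar\xi_i\|\le Cn^\epsilon(n^{-1/2}+\bar\omega_i)$. It also shows that the distance from $\bar\theta_i+\bar\xi_i$ to $\mathcal D_i$ is at most $n^\epsilon\bar\omega_i+(\|\bar\xi_i\|-\varrho/2)_+$. The sum of these two bounds dominates $\|q_i\|$. Off $\Omega$ we have $\|q_i\|\le C+(\|\bar\xi_i\|-\varrho/2)_+$. By Burkholder's inequality $n^{1/4}\bar\xi_i$ has bounded moments of all orders, so the positive part is $O(1/n)$ in $L_2$. Hence $\bl q\le Cn^{\epsilon-1/2}=o(\sqrt\gamma)$.

Next we bound the error of $\bar T^\nu$. For $k\in\cB_i$, \eqref{eq:e} gives
\[
\bm e_k-\bm e_{n_i}=\gamma\sum_{n_i\le j<k}(\bm F\bm e_j+bu_j^T-K\xi_j^T).
\]
By \eqref{eq:apriori}, its root mean square over $k$ is $O(\gamma^{3/2}B+\gamma B^{1/2})=o(\sqrt\gamma)$. On $\Omega$, \eqref{eq:Xi} and Lemma~\ref{lem:red}(c) give $\|\bar T_i^\nu-\bar\theta_i\|\le\|\bm e_{n_i}^Tc\|+\Xi_i+n^\epsilon\bar\omega_i$, and off $\Omega$ the left side is bounded. So \eqref{eq:main} yields $\bl{\bar T^\nu-\bar\theta}^2\le(1+o(1))R_n^*$.

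For $y\in\mathcal D_i$ the function $x\mapsto\exp\{-\|y-x\|^2/(8\varrho^2)\}$ is concave on $\mathcal D_i$. By Jensen's inequality, the total weight is multiplied in block $i$ by at most $\exp\{-\|y_i-\bar T_i\|^2/(8\varrho^2)\}$. This gives the standard bound \cite[Section 3.3]{CL}
\[
\sum_{i\ge i_0}\|y_i-\bar T_i\|^2\le\sum_{i\ge i_0}\|y_i-\bar T_i^\nu\|^2+8\varrho^2\log M .
\]
For any bounded $\cF_{n_i-1}$-measurable $x$,
\[
\EE\|y_i-x\|^2=\EE\|\bar\theta_i+q_i-x\|^2+2\EE\bar\xi_i^Tq_i+\EE\|\bar\xi_i\|^2,
\]
and the last two terms do not depend on $x$. Consequently
\[
\bl{\bar T-\bar\theta-q}^2\le\bl{\bar T^\nu-\bar\theta-q}^2+Cn^{4\epsilon-1}\log M,
\]
so that $\bl{\bar T-\bar\theta}^2\le(1+o(1))R_n^*$. Finally, $\|T_k^*-\theta_k\|\le\|\bar T_i-\bar\theta_i\|+\bar\omega_i$ for $k\in\cB_i$, and $\bl{\bar\omega}^2=O(1/n)$.
\end{proof}

\begin{remark}
The efficiency is local, as in the theory for a constant parameter. The drifts in Theorem~\ref{th:lower} stay in a shrinking neighbourhood of $\theta^*$. The upper bounds use $v$ only through Lemma~\ref{lem:red}(b), where it may be replaced by the maximum of $\tr\bm J^{-1}$ over any set containing the values of the drift. Hence the same tracker $T^*$ is exactly minimax for drifts confined to any closed ball in $\Theta$, with $v$ computed over that ball.
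\end{remark}

\section{Some applications of the main results}\label{sec:appl}

\subsection{Tracking a Gaussian mean: an exact solution}

In the signal plus noise model the argument needs no asymptotics, and no compactness. Let $X_k=\theta_k+\varepsilon_k$ with independent $\varepsilon_k\sim N(0,\bm\Sigma)$, $\bm\Sigma$ positive definite, and put $v=\tr\bm\Sigma$. Given any numbers $\rho_k\ge0$, consider all $\RR^d$-valued drifts with $\EE\|\Delta\theta_k\|^2\le\rho_k^2$ for every $k$. This includes the stabilizing parameters of \cite[Section 5.2]{BS} with $p=2$. Define $\sigma_k>0$ by
\begin{equation}\label{eq:ric}
\sigma_0^2=v,\qquad\frac1{\sigma_{k+1}^2}=\frac1{(\sigma_k+\rho_k)^2}+\frac1v .
\end{equation}

\begin{theorem}
For every $k\ge0$ we have $\inf_{T_k}\sup_\theta\EE\|T_k-\theta_k\|^2=\sigma_k^2$. The infimum is attained, simultaneously for all $k$, by $T_k=\hat\theta_{k+1}$, where $\hat\theta_0=0$ and $\hat\theta_{k+1}=\hat\theta_k+(\sigma_k^2/v)(X_k-\hat\theta_k)$.
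\end{theorem}

\begin{proof}
Put $\gamma_k=\sigma_k^2/v$. We show by induction that $\EE\|\hat\theta_{k+1}-\theta_k\|^2\le\sigma_k^2$. There is equality for $k=0$, since $\hat\theta_1=X_0$. If the bound holds for $k$, then $\|\hat\theta_{k+1}-\theta_{k+1}\|_{L_2}\le\sigma_k+\rho_k$, and so
\[
\EE\|\hat\theta_{k+2}-\theta_{k+1}\|^2\le(1-\gamma_{k+1})^2(\sigma_k+\rho_k)^2+\gamma_{k+1}^2v=\sigma_{k+1}^2 .
\]

For the lower bound take an arbitrary $\theta_0$ and put $\theta_{k+1}=\theta_k+(\rho_k/\sigma_k)(\theta_k-\hat\theta_{k+1})$. The same induction now holds with equalities, so $\EE\|\Delta\theta_k\|^2=\rho_k^2$ whatever $\theta_0$ is. We have $\theta_k=\varphi_k\theta_0+\ell_k(\bm X_{k-1})$ with known functions $\ell_k$, where $\varphi_0=1$ and $\varphi_{k+1}=(1+\rho_k/\sigma_k)\varphi_k$. Observing $\bm X_k$ is thus equivalent to observing $X_j-\ell_j=\varphi_j\theta_0+\varepsilon_j$ for $j\le k$. In this Gaussian linear model the minimax risk for $\varphi_k\theta_0$ is $v\varphi_k^2/\sum_{j\le k}\varphi_j^2$. By induction and \eqref{eq:ric}, this equals $\sigma_k^2$.
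\end{proof}

\begin{remark}
Section 6.2 of \cite{BS} asks how tracking a predictable parameter compares with the Kalman filter for a random walk. The Kalman recursion is \eqref{eq:ric} with $\sigma_k^2+\rho_k^2$ in place of $(\sigma_k+\rho_k)^2$. For independent increments variances add; for the least favourable predictable increments standard deviations add.
\end{remark}

\subsection{Tracking the parameter of an observation driven model}

Let $p_k(x|\bm X_{k-1};\vartheta)=p(x;\vartheta)$ be a family that is identifiable on $\Theta$ and satisfies (B1). Assume that its Fisher information $\bm J$ is positive definite and Lipschitz, and that $\vartheta\mapsto p(\cdot\,;\vartheta)$ is continuously differentiable from $U$ into $L_1$. Then (B2) holds, as we now check.

Given $\vartheta_0\in\Theta$, truncate the score at $\vartheta_0$ at a high level. The mean of this bounded statistic has an invertible Jacobian at $\vartheta_0$, so it is bi-Lipschitz on a ball around $\vartheta_0$. Finitely many such balls cover $\Theta$, and any two sufficiently close points of $\Theta$ lie in one of them. The remaining pairs of points form a compact set. By identifiability and continuity, finitely many events separate all these pairs through their probabilities. Stack the truncated scores and the indicators of these events into a bounded statistic $\psi$. Its mean $\mu$ is bi-Lipschitz on $\Theta$. Finally, $\nabla s_j(\theta_j)+\bm J(\theta_j)$ and $\psi(X_j)-\mu(\theta_j)$ are tame martingale differences, so (B2) follows from Burkholder's inequality.

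For example, let $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$. For Poisson counts with predictable intensity, $v=\theta_+$ and $Y_k=X_k$. For centred normal observations with predictable variance, $v=2\theta_+^2$ and $Y_k=X_k^2$. Thus exponential smoothing of the counts, or of the squared observations, is asymptotically minimax on $\cL_n(1,L)$, constant included.

\subsection{Tracking an AR($d$) parameter}

Let $X_k=\theta_k^TZ_k+\varepsilon_k$, where $Z_k=(X_{k-1},\ldots,X_{k-d})^T$, $Z_0=0$, and the $\varepsilon_k$ are independent standard normal variables. Let $\Theta$ lie in the stability region, so that the companion matrices $\bm C(\vartheta)$, $\vartheta\in\Theta$, have spectral radius below one. For $d\ge2$ one observation carries information of rank one, which is the obstacle met in \cite[Section 6.4]{BS}.

With $\iota=(1,0,\ldots,0)^T$ we have $Z_{k+1}=\bm C(\theta_k)Z_k+\iota\varepsilon_k$. By compactness there is $l_0$ with $\|\bm C(\vartheta)^{l_0}\|\le1/4$ on $\Theta$. If $\delta_0$ is small, every product of $l_0$ consecutive companion matrices of a slow drift has norm at most $1/2$. Then $\|Z_k\|\le C\sum_{j=1}^ke^{-c_0j}|\varepsilon_{k-j}|$, so the $Z_k$ are tame. Since $s_k(\vartheta)=Z_k(X_k-\vartheta^TZ_k)$ and $\nabla s_k=-Z_kZ_k^T$, condition (B1) holds with any bounded $U$.

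Let $\bm J(\vartheta)$ be the stationary covariance of $Z_k$, the solution of $\bm J-\bm C(\vartheta)\bm J\bm C(\vartheta)^T=\iota\iota^T$. It is positive definite and smooth in $\vartheta$. The matrices
\[
Z_{j+1}Z_{j+1}^T-\bm C(\theta_j)Z_jZ_j^T\bm C(\theta_j)^T-\iota\iota^T
\]
are tame martingale differences. Average them over $k\le j<k+l$, and let $\bm S$ be the average of $Z_jZ_j^T$ over the same times. By Burkholder's inequality, $\|\bm S-\bm C(\theta_k)\bm S\bm C(\theta_k)^T-\iota\iota^T\|$ is a tame multiple of $l^{-1/2}+\omega_{k,l}$. The map $\bm S\mapsto\bm S-\bm C(\vartheta)\bm S\bm C(\vartheta)^T$ has a uniformly bounded inverse, so the same is true of $\|\bm S-\bm J(\theta_k)\|$. Since $Z_jX_j=Z_jZ_j^T\theta_j+Z_j\varepsilon_j$, condition (B2) holds with $\psi_j=(Z_jZ_j^T,Z_jX_j)$ and $\mu(\vartheta)=(\bm J(\vartheta),\bm J(\vartheta)\vartheta)$.

Theorems~\ref{th:upper}, \ref{th:lower} and \ref{th:adapt} therefore give the exact minimax risk, and a sharply adaptive tracker, for autoregressions of every order with predictable coefficients. For $d=1$ one has $\bm J^{-1}=1-\vartheta^2$, and for $d=2$ one has $\tr\bm J^{-1}=2(1-\vartheta_2^2)$. In both cases, if $0\in\Theta$, the minimax risk on $\cL_n(1,L)$ is $(1+o(1))(2dL/n)^{2/3}$.

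\section{Proofs of the lemmas}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
The maps $y\mapsto yy^T$ and $\bm P\mapsto\bm Pcc^T\bm P$ are convex for the order $\succeq$, so \eqref{eq:kappa} is a convex program. It is strictly feasible. Indeed, choose $a_0$ so that $\bm A_0=\bm A+ba_0^T$ has all eigenvalues in the open right half plane, and let $\bm P_0$ be the positive definite solution of $\bm A_0\bm P_0+\bm P_0\bm A_0^T=\bm I$. Then a small positive multiple of $(\bm P_0,\bm P_0a_0)$ satisfies both constraints strictly. In particular the supremum is positive.

The feasible set is bounded. To see this, choose $K_0$ with $\bm F_0=\bm A-K_0c^T$ stable, and a positive definite $\bm Q_0$ with $\bm Q_0\bm F_0+\bm F_0^T\bm Q_0=-\bm I$. As $(\bm Pc-K_0)(\bm Pc-K_0)^T\succeq0$, the second constraint implies
\[
\bm F_0\bm P+\bm P\bm F_0^T+by^T+yb^T+K_0K_0^T\succeq0 .
\]
Taking the trace against $\bm Q_0$ gives $\tr\bm P\le C(1+\|y\|)$, while $\|y\|^2\le\tr\bm P$. So a maximizer exists.

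By the Karush--Kuhn--Tucker theorem there are multipliers $\bm M\succeq0$ and $\bm Q\succeq0$ for the first and the second constraint, satisfying complementary slackness and
\begin{equation}\label{eq:KKT}
\bm Q\bm F+\bm F^T\bm Q+cc^T+\bm M=0,\qquad\bm My=\bm Qb .
\end{equation}
Suppose $\bm Qw=0$. The first equation gives $c^Tw=0$ and $\bm Mw=0$, and then $\bm Q\bm Aw=\bm Q\bm Fw=0$. By iteration $c^T\bm A^jw=0$ for all $j$, so $w=0$. Hence $\bm Q$ is positive definite, and complementary slackness gives
\begin{equation}\label{eq:tight}
\bm A\bm P+\bm P\bm A^T+by^T+yb^T=KK^T,\qquad(\bm P-yy^T)\bm M=0 .
\end{equation}
Since $\bm My=\bm Qb\ne0$, the number $\lambda=y^T\bm My=\tr\bm P\bm M$ is positive.

(i) By \eqref{eq:KKT},
\[
2e^T\bm Q(\bm Fe+bu)=\lambda u^2-(c^Te)^2-(e-uy)^T\bm M(e-uy),
\]
which proves \eqref{eq:diss}. Every eigenvector of $\bm F$ has $c^Tw\ne0$, for otherwise it would be an eigenvector of $\bm A$ and so a multiple of $c$. Therefore \eqref{eq:KKT} shows that $\bm F$ is stable. The first equation in \eqref{eq:tight} says that $\bm F\bm P+\bm P\bm F^T=-KK^T-by^T-yb^T$. Take the trace of the first equation in \eqref{eq:KKT} against $\bm P$, and use $y^T\bm Qb=\lambda$. This gives $-K^T\bm QK-2\lambda+\kappa_m+\lambda=0$.

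(ii) Put $a=\bm My/\lambda$. By \eqref{eq:tight} we have $\bm Pa=y$ and $a^T\bm Pa=1$, and $\bm A_1=\bm A+ba^T$ satisfies
\[
\bm A_1\bm P+\bm P\bm A_1^T=\bm Pcc^T\bm P .
\]
Hence $\bm A_1^T$ preserves the kernel of $\bm P$, and $\bm A_1$ preserves its range. Write $\bm P=\bm D\bm D^T$ with $\bm D$ of full column rank $r$, and define $\bm H$ by $\bm A_1\bm D=-\bm D\bm H^T$. The last display becomes $\bm H+\bm H^T=-ff^T$. Clearly $K=\bm Df$, $\|f\|^2=\kappa_m$ and $\|\bm D^Ta\|=1$. Also $(\bm F+ba^T)\bm D=-\bm D(\bm H^T+ff^T)=\bm D\bm H$. If $\bm H^Tw=\beta w$ with $w\ne0$, then $\bm Dw$ is an eigenvector of the companion matrix $\bm A_1$, so its first coordinate $f^Tw$ is not zero. Thus $2\,\mathrm{Re}\,\beta\,\|w\|^2=-|f^Tw|^2<0$, and $\bm H$ is stable.

For $m=1$ the constraints read $P\ge y^2$ and $2y\ge P^2$, whence $\kappa_1=2^{2/3}$. For $m=2$ put $p=P_{11}>0$ and $y_1=tp^3$. The first equation in \eqref{eq:tight} is equivalent to $P_{12}=p^2/2$, $P_{22}=(1/2-t)p^3$ and $y_2=p^4/8$. The constraint $\bm P\succeq yy^T$ means that $\left(\begin{smallmatrix}\bm P&y\\y^T&1\end{smallmatrix}\right)\succeq0$. Taking the Schur complement of $p$, it becomes
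\[
\begin{pmatrix}(1/4-t)p^3&(1/4-t)p^4/2\\(1/4-t)p^4/2&1-t^2p^5\end{pmatrix}\succeq0,
\]
that is, $t\le1/4$ and $p^5(t^2-t/4+1/16)\le1$. The best choice is $t=1/8$, which gives $p^5=64/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Write $\delta=\|\vartheta-\theta_k\|$ and $\omega=\omega_{k,l}$; both are bounded. All sums are over $k\le j<k+l$. Put
\[
V=V_{k,l}+l^{-1}\sum W_j+l^{-1/2}\Big\|\sum s_j(\theta_j)\Big\|.
\]
These variables are at least one, and they are tame by (B1), (B2) and Burkholder's inequality. We have
\[
s_j(\vartheta)=s_j(\theta_j)+\nabla s_j(\theta_j)(\vartheta-\theta_k)+O\big(W_j(\delta^2+\omega)\big).
\]
This is Taylor's formula if the segment from $\theta_j$ to $\vartheta$ lies in $U$. Otherwise $\delta+\omega$ is bounded away from zero and the estimate is trivial. Sum over $j$, use (B2), and replace $\bm J(\theta_k)$ by $\bm J(\vartheta)$ at a cost $O(l\delta^2)$. We obtain
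\[
\sum s_j(\vartheta)=\sum s_j(\theta_j)-l\bm J(\vartheta)(\vartheta-\theta_k)+O\big(V(l\delta^2+l^{1/2}\delta+l\omega)\big).
\]
Comparing both $\bm J(\vartheta)^{-1}$ and $\bm J(\theta_j)^{-1}$ with $\bm J(\theta_k)^{-1}$ gives
\[
\bm J(\vartheta)^{-1}\sum s_j(\theta_j)=\sum\zeta_j+O\big(V(l^{1/2}\delta+l\omega)\big).
\]
As $\sum\theta_j=l\theta_k+O(l\omega)$, the first assertion follows with $V'_{k,l}=CV$.

By (B1), $\EE[s_j(\theta_j)s_j(\theta_j)^T]=-\EE\nabla s_j(\theta_j)$ and $\EE\|\zeta_j\|^2=-\EE\tr\big(\bm J(\theta_j)^{-2}\nabla s_j(\theta_j)\big)$. Replacing $\bm J(\theta_j)$ by $\bm J(\theta_k)$ in the last expression costs $O(\|\omega\|_{L_2})$. The second assertion now follows from (B2) and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
We first show that $\av{\Delta\theta}\le C/n$. For $m=1$ this is the assumption. For $m\ge2$, Newton's formula reads
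\[
\theta_k=\pi(k)+\sum_{0\le j\le k-m}\binom{k-j-1}{m-1}\Delta^m\theta_j,
\]
where $\pi$ is a random polynomial of degree less than $m$. Put $\Lambda=n^{m-1}\sum_{j<n}\|\Delta^m\theta_j\|$, so that $\|\Lambda\|_{L_2}\le L$. For $k\le n$ the sum in Newton's formula is $O(\Lambda)$, and its first difference is $O(\Lambda/n)$. As $\Theta$ is bounded, $\pi$ is $O(1+\Lambda)$ on $\{0,\ldots,n\}$. Lagrange interpolation at $m$ nearly equidistant points then shows that $\Delta\pi$ is $O((1+\Lambda)/n)$ there. This proves the claim. Part (a) follows from it and from
\[
\bar\omega_i^2\le CB\sum_{k\in\cB_{i-1}\cup\cB_i}\|\Delta\theta_k\|^2 .
\]
In particular $\max_i\EE\bar\omega_i^2\le CN/n\to0$.

Let $\tau$ be the first $k\ge1$ with $\|\theta_k-\theta_{k-1}\|>\delta_0$. Then $\{\tau>k\}\in\cF_{k-1}$, and
\[
\PP(\tau<n)\le\delta_0^{-2}n\av{\Delta\theta}^2\le C/n .
\]
The stopped sequence $\theta_k^\circ=\theta_{\min(k,\tau-1)}$ is a slow drift. The laws of $\bm X_k$ under $\theta$ and $\theta^\circ$ coincide on $\{\tau>k\}$. Put $\xi_k=\zeta_k\mathbb I\{\tau>k\}$. These are martingale differences, and their absolute moments do not exceed those of $\zeta_k$ under the drift $\theta^\circ$. So (b) follows from (B1) and from Lemma~\ref{lem:lin} applied to $\theta^\circ$. Here we use that the stopped sequence itself has the same law under $\theta$ and $\theta^\circ$, and that its oscillation over $\cB_i$ is at most $\bar\omega_i$.

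Let $\Omega$ be the event that $\tau\ge n$ and that the variables $W_k$, $V_{k,l}$ and $V'_{k,l}$ of the drift $\theta^\circ$ are at most $n^{\epsilon/4}$ for all $k\ge0$, $l\ge1$ with $k+l\le n$. By tameness and Markov's inequality, $\PP(\Omega^c)\le C/n$. On $\Omega$ we have $\|Y_k\|+\|\xi_k\|\le Cn^{\epsilon/4}$. The definition of the pilot and (B2) give
\[
c_0\|\tilde\theta_i-\theta_{n_{i-1}}\|\le\|\mu(\tilde\theta_i)-\mu(\theta_{n_{i-1}})\|\le2n^{\epsilon/4}(B^{-1/2}+\bar\omega_i).
\]
Since $\Theta$ is bounded, $\|\tilde\theta_i-\theta_{n_i}\|\le Cn^{\epsilon/4}(B^{-1/2}+\min(\bar\omega_i,1))$. Finally, on $\Omega$ we have $Y_j-\theta_j-\xi_j=\eta_j(\tilde\theta_i)$ for $j\in\cB_i$. Lemma~\ref{lem:lin} bounds the partial sums of these terms by $Cn^{3\epsilon/4}(1+B\bar\omega_i)$. This proves (c) for large $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} R. D. Behn and Y.-C. Ho. On a class of linear stochastic differential games. \emph{IEEE Trans. Automat. Control} 13 (1968), 227--240.

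\bibitem{BS} E. Belitser and P. Serra. Online tracking of a predictable drifting parameter of a time series. arXiv:1306.0325, 2013.

\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{CKL} D. Creal, S. J. Koopman and A. Lucas. Generalized autoregressive score models with applications. \emph{J. Appl. Econometrics} 28 (2013), 777--795.

\bibitem{CDH} J. Cutler, D. Drusvyatskiy and Z. Harchaoui. Stochastic optimization under distributional drift. \emph{J. Mach. Learn. Res.} 24 (2023).

\bibitem{DLOD} S. Donker van Heel, R.-J. Lange, B. van Os and D. van Dijk. Gradient-based filtering under misspecification: stability and error bounds. arXiv:2502.05021, 2025.

\bibitem{DZGB} J. Doyle, K. Zhou, K. Glover and B. Bodenheimer. Mixed $H_2$ and $H_\infty$ performance objectives II: optimal control. \emph{IEEE Trans. Automat. Control} 39 (1994), 1575--1587.

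\bibitem{GiL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995), 59--79.

\bibitem{GRS} C. Giraud, F. Roueff and A. Sanchez-Perez. Aggregation of predictors for nonstationary sub-linear processes and online adaptive forecasting of time varying autoregressive processes. \emph{Ann. Statist.} 43 (2015), 2412--2450.

\bibitem{GL} L. Goldentayer and R. Liptser. On-line tracking of a smooth regression function. arXiv:math/0207044, 2002.

\bibitem{KL} R. Khasminskii and R. Liptser. On-line estimation of a smooth regression function. \emph{Theory Probab. Appl.} 47 (2003), 541--550.

\bibitem{Kho} S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.

\bibitem{LN} B. C. Levy and R. Nikoukhah. Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance. \emph{IEEE Trans. Automat. Control} 58 (2013), 682--695.

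\bibitem{LP} G. Livieri and G. Palmari. Proper-score observation-driven filters: tracking efficiency, estimation, and continuous-time limits. arXiv:2608.02828, 2026.

\bibitem{MPR} E. Moulines, P. Priouret and F. Roueff. On recursive estimation for time varying autoregressive processes. \emph{Ann. Statist.} 33 (2005), 2610--2654.

\bibitem{NF} D. B. Nelson and D. P. Foster. Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica} 62 (1994), 1--41.

\bibitem{Pin} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission} 16 (1980), 120--133.

\bibitem{SK} J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback I: no bandwidth constraint. \emph{IEEE Trans. Inform. Theory} 12 (1966), 172--182.

\end{thebibliography}

\end{document}
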